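# A short convergence proof for a Krasnoselski–Mann-type inertial method for split generalized mixed equilibrium and hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Chuasuk and Kaewcharoen for split generalized mixed equilibrium and hierarchical fixed point problems in Hilbert spaces. Their summability and residual conditions make the whole inertial Krasnoselski–Mann step a summable error. Convergence therefore follows from the split step alone, and one inequality shows that the limit solves the hierarchical problem. The printed theorem omits an upper bound on the resolvent parameters and a nondegeneracy condition on the relaxation parameters, although its proof uses both. We show that it is false if either is left out, and we prove it with both, in a form no stronger than the original proof requires. Several of the printed hypotheses turn out to be unnecessary.

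**Keywords:** Hierarchical fixed point problem; Split generalized mixed equilibrium problem; Strictly pseudocontractive mapping; Weak convergence

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. Given a bifunction $F:C\times C\to\mathbb R$, a mapping $f:C\to H_1$, and a proper function $\phi:C\to\mathbb R\cup\{+\infty\}$, the generalized mixed equilibrium problem asks for $x^*\in C$ with

$$F(x^*,y)+\langle fx^*,y-x^*\rangle+\phi(y)\ge\phi(x^*)\quad\text{for all }y\in C. \tag{1}$$

We write $\mathrm{GMEP}(F,f,\phi)$ for its solution set. The case $f=0$, $\phi=0$ is the equilibrium problem of Blum and Oettli [2]. Two such problems can be coupled through $A$, as in the split feasibility problem of Censor and Elfving [3]. For data $(G,g,\varphi)$ on $Q$, this gives the split generalized mixed equilibrium problem, with solution set

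$$\Omega=\{x\in\mathrm{GMEP}(F,f,\phi):Ax\in\mathrm{GMEP}(G,g,\varphi)\}.$$

Next, let $S$ be nonexpansive, let $T^1,\dots,T^N$ be strictly pseudocontractive, and put

$$K=\{x\in C:T^ix=x\text{ for }i=1,\dots,N\}.$$

The hierarchical fixed point problem, which goes back to Moudafi and Maingé [16], asks for $x^*\in K$ with

$$\langle x^*-Sx^*,x^*-p\rangle\le0\quad\text{for all }p\in K. \tag{2}$$

We write $\Phi$ for its solution set and put $\Psi=\Omega\cap\Phi$.

In 2007, Moudafi [15] treated (2), for one nonexpansive mapping $T$, by the iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\bigl(\beta_nSx_n+(1-\beta_n)Tx_n\bigr).$$

Kazmi et al. [9] combined it with a step for a split mixed equilibrium problem. Kim and Majee [11] allowed finitely many strictly pseudocontractive nonself-mappings and a step size that does not use $\|A\|$. In 2021, Chuasuk and Kaewcharoen [4] added inertia and the functions $\phi,\varphi$, obtaining Algorithm 1 below. Their main result [4, Theorem 3.1] asserts weak convergence to a point of $\Psi$. Variants for split monotone inclusions appear in [5, 10].

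The proof in [4] follows the pattern of [9, 11, 15]. It carries the two problems together through a chain of residual estimates. It then passes to limits of the relaxed operators, invokes results on fixed points of compositions, and obtains (2) from graph convergence of maximal monotone operators.

In this paper we separate the two problems. The hypotheses of [4] say that $\sum\beta_n<\infty$ and that the Krasnoselski–Mann step has length $o(\alpha_n\beta_n)$. This step is thus a summable error, and the whole sequence converges weakly for reasons that do not involve $S$ or the $T^i$. The single inequality (11) then yields both $x^*\in K$ and (2).

The printed statement of [4, Theorem 3.1] needs a correction, as Sect. 4 shows. We add conditions (iv) and (v) of Theorem 3.1, which bound the resolvent parameters and prevent the relaxation parameters from degenerating too fast. Both follow from assumptions made tacitly in the original proof (Remark 2).

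## 2 Preliminaries

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $C\subseteq D\subseteq H$. Weak convergence is written $\rightharpoonup$.

**Definition 2.1.** A mapping $B:D\to H$ is *$\kappa$-inverse strongly monotone*, where $\kappa>0$, if
$$\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2\quad\text{for all }x,y\in D.$$
A mapping $T:D\to H$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y\in D.$$

Expanding the left side shows that the second condition holds exactly when $I-T$ is $\frac{1-k}{2}$-inverse strongly monotone. Nonexpansive mappings are the case $k=0$.

**Assumption 2.2.** The function $\phi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. For all $x,y,z\in C$, the bifunction $F$ satisfies:

- L1. $F(x,x)=0$;
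- L2. $F(x,y)+F(y,x)\le0$;
- L3. $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- L4. $F(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for each $x\in H$ and $r>0$ there is exactly one $z\in C$ with

$$F(z,y)+\phi(y)+\frac1r\langle y-z,z-x\rangle\ge\phi(z)\quad\text{for all }y\in C. \tag{3}$$

This point is denoted by $T_r^Fx$, and $\phi$ is finite there. Existence is a case of Mosco's theorem [14]; see also [2, 18]. The coercivity required there is automatic. Indeed, for fixed $y$ with $\phi(y)<\infty$, the function $z\mapsto\phi(z)-F(z,y)\ge\phi(z)+F(y,z)$ has a continuous affine minorant, so (3) fails at $y$ whenever $\|z\|$ is large.

That $T_r^F$ is well defined is needed just to state the algorithm. Beyond elementary Hilbert space facts, it is the only result we use without proof.

Our first lemma is a form of the classical demiclosedness principle (cf. [1, 13]).

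**Lemma 2.3.** *Let $B:D\to H$ be $\kappa$-inverse strongly monotone, and let $z_n,z\in D$. If $z_n\rightharpoonup z$ and $\limsup\langle Bz_n,z_n-z\rangle\le0$, then $Bz_n\to Bz$.*

*Proof.* We have $\kappa\|Bz_n-Bz\|^2\le\langle Bz_n,z_n-z\rangle-\langle Bz,z_n-z\rangle$, and the last term tends to $0$. □

In the next lemma, part (a) is the known estimate for a forward–backward step (cf. [8]). We obtain both parts from one inequality.

**Lemma 2.4.** *Let $(F,\phi)$ satisfy Assumption 2.2, let $f:D\to H$ be $\kappa$-inverse strongly monotone, and put $J_r=T_r^F(I-rf)$ for $r>0$.*

(a) *For $x\in D$ and $p\in\mathrm{GMEP}(F,f,\phi)$,*
$$\|J_rx-p\|^2\le\|x-p\|^2-\Bigl(1-\frac r{2\kappa}\Bigr)\|x-J_rx\|^2.$$

(b) *Let $r_n\in(0,2\kappa]$ with $\liminf r_n>0$. If $x_n\in D$, $x_n\rightharpoonup x'$, and $x_n-J_{r_n}x_n\to0$, then $x'\in\mathrm{GMEP}(F,f,\phi)$.*

*Proof.* Comparing (1) with (3) shows that the fixed point set of each $J_r$ is $\mathrm{GMEP}(F,f,\phi)$. For $x,x'\in D$ and $r,s>0$, put
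$$z=J_rx,\qquad z'=J_sx',\qquad d=x-z,\qquad d'=x'-z'.$$
Test the inequality defining $z$ at $z'$, test the one defining $z'$ at $z$, and add. By L2 and the identity $z-z'=(x-x')-(d-d')$,

$$\begin{aligned}\Bigl\langle\frac dr-\frac{d'}s,z-z'\Bigr\rangle&\ge\langle fx-fx',z-z'\rangle\\&\ge\kappa\|fx-fx'\|^2-\|fx-fx'\|\,\|d-d'\|\ge-\frac{\|d-d'\|^2}{4\kappa}.\end{aligned} \tag{4}$$

(a) Take $x'=p$, so that $z'=p$ and $d'=0$. Then $2\langle d,z-p\rangle\ge-\frac r{2\kappa}\|d\|^2$. Insert this in $\|x-p\|^2=\|z-p\|^2+2\langle d,z-p\rangle+\|d\|^2$.

(b) The points $J_{r_n}x_n\in C$ converge weakly to $x'$, so $x'\in C$. Apply (4) with $x=x_n$, $r=r_n$, and $s=r_1$. As $n\to\infty$, we have $d\to0$, $d/r\to0$, and $z-z'\rightharpoonup d'$. Hence $\|d'\|^2/r_1\le\|d'\|^2/(4\kappa)$. Since $r_1<4\kappa$, we get $d'=0$, that is, $J_{r_1}x'=x'$. □

The last lemma carries the usual estimate for a Mann step (cf. [13]) through a projection, at the cost of a factor $\frac12$.

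**Lemma 2.5.** *Let $T:D\to H$ be $k$-strictly pseudocontractive, let $k\le\tau<1$ and $0<\gamma<1$, and put*
$$R=(1-\gamma)I+\gamma P_C\bigl(\tau I+(1-\tau)T\bigr),\qquad t=\gamma(1-\tau).$$
*Then, for $z\in D$:*

(a) *$\|Rz-x\|\le\|z-x\|+\|z-Tz\|$ for all $x\in C$;*

(b) *$\|Rz-p\|^2\le\|z-p\|^2-\frac12t(1-k-t)\|z-Tz\|^2$ for all $p\in C$ with $Tp=p$.*

*Proof.* Put $h=z-Tz$, $s=1-\tau$, $v=z-sh$, and $q=P_Cv$, so that $Rz=(1-\gamma)z+\gamma q$. Part (a) follows from $\|q-x\|\le\|v-x\|\le\|z-x\|+\|h\|$.

For (b), the projection inequality and $2\langle h,z-p\rangle\ge(1-k)\|h\|^2$ give
$$\|q-p\|^2+\|q-v\|^2\le\|v-p\|^2\le\|z-p\|^2-s(1-k-s)\|h\|^2.$$
Consequently,
$$\begin{aligned}\|Rz-p\|^2&=(1-\gamma)\|z-p\|^2+\gamma\|q-p\|^2-\gamma(1-\gamma)\|z-q\|^2\\&\le\|z-p\|^2-\gamma s(1-k-s)\|h\|^2-\gamma(1-\gamma)\bigl(\|z-q\|^2+\|q-v\|^2\bigr).\end{aligned}$$
The last bracket is at least $\frac12\|z-v\|^2=\frac12s^2\|h\|^2$. Finally, since $1-k-s\ge0$,
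$$\gamma s(1-k-s)+\tfrac12\gamma(1-\gamma)s^2\ge\tfrac12\gamma s(1-k-\gamma s)=\tfrac12t(1-k-t).\qquad\square$$

## 3 Convergence analysis

We now recall the method of [4].

**Algorithm 1** (Krasnoselski–Mann-type inertial method)

**Initialization.** Take $x_0,x_1\in C$, $\theta\in[0,1)$, and numbers $\epsilon_n\ge0$ with $\sum\epsilon_n<\infty$. Take $\alpha_n,\beta_n,\gamma_n^i\in(0,1)$, $\tau_n^i\in[k_i,1)$, $r_n>0$, and $\sigma_n\in[a,b]\subset(0,1)$. Put
$$T_n^i=(1-\gamma_n^i)I+\gamma_n^iP_C\bigl(\tau_n^iI+(1-\tau_n^i)T^i\bigr),$$
$$U_n=T_{r_n}^F(I-r_nf),\qquad V_n=T_{r_n}^G(I-r_ng).$$

**Step 1.** For $n\ge1$, pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and set
$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\u_n&=(1-\alpha_n)w_n+\alpha_n\bigl(\beta_nSw_n+(1-\beta_n)T_n^N\cdots T_n^1w_n\bigr).\end{aligned}$$

**Step 2.** Set
$$d_n=(I-V_n)Au_n,\qquad\delta_n=\frac{\sigma_n\|d_n\|^2}{\|A^*d_n\|^2},\qquad y_n=u_n-\delta_nA^*d_n,\qquad x_{n+1}=U_ny_n.$$
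If $A^*d_n=0$, the value of $\delta_n$ is irrelevant and $y_n=u_n$.

*Remark 1.* The algorithm may evaluate $S,T^i,f$ outside $C$, and $g$ outside $Q$. As in [4], the sequence is supposed to be defined. Precisely, each mapping has its stated property on a domain containing $C$ (for $g$, containing $Q$) and the points at which it is evaluated. This covers mappings given only on $C$ and $Q$, whenever the algorithm is defined for them, as well as mappings given on the whole spaces.

Put
$$t_n^i=\gamma_n^i(1-\tau_n^i)\in(0,1-k_i),\qquad c_n=\min_{1\le i\le N}t_n^i(1-k_i-t_n^i)>0.$$

**Theorem 3.1.** *Let $(F,\phi)$ and $(G,\varphi)$ satisfy Assumption 2.2 on $C$ and $Q$, respectively. Let $f$ and $g$ be $\kappa_1$- and $\kappa_2$-inverse strongly monotone, let $S$ be nonexpansive, and let $T^i$ be $k_i$-strictly pseudocontractive for $i=1,\dots,N$. Suppose that $\Omega\ne\emptyset$ and $K\ne\emptyset$, as is the case if $\Psi\neq\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1, and assume:*

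(i) $\sum\beta_n<\infty$;

(ii) $\|u_n-w_n\|/(\alpha_n\beta_n)\to0$;

(iii) $\liminf r_n>0$;

(iv) *$\limsup r_n<2\kappa_1$, and $r_n\le2\kappa_2$ for all large $n$;*

(v) $\limsup c_n/\beta_n=\infty$.

*Then $\{x_n\}$ converges weakly to a point of $\Psi$.*

*Proof.* After discarding finitely many indices, we have $\sup r_n<2\kappa_1$ and $r_n\le2\kappa_2$. Put $e_n=(w_n-u_n)/(\alpha_n\beta_n)$. By (i) and (ii), $e_n\to0$ and

$$\|u_n-x_n\|\le\eta_n:=\epsilon_n+\beta_n\|e_n\|,\qquad\sum\eta_n<\infty. \tag{5}$$

**First, we show that $\{x_n\}$ converges weakly to a point of $\Omega$.** Let $p\in\Omega$. Lemma 2.4(a) for $V_n$ gives $\|Au_n-Ap-d_n\|\le\|Au_n-Ap\|$, that is,

$$\|d_n\|^2\le2\langle A^*d_n,u_n-p\rangle. \tag{6}$$

If $A^*d_n\ne0$, then $\|y_n-u_n\|=\sigma_n\|d_n\|^2/\|A^*d_n\|$ and $\delta_n\|d_n\|^2=\|y_n-u_n\|^2/\sigma_n$. The first identity gives

$$a\|d_n\|\le\|A\|\,\|y_n-u_n\|. \tag{7}$$

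Expanding $\|y_n-p\|^2$ and using (6), the second identity, and $1/\sigma_n-1\ge1-b$, we get

$$\|y_n-p\|^2\le\|u_n-p\|^2-(1-b)\|y_n-u_n\|^2. \tag{8}$$

If $A^*d_n=0$, then $d_n=0$ by (6), and (7) and (8) are trivial.

Let $\mu=\min\{1-b,\,1-\sup_n r_n/(2\kappa_1)\}>0$. Lemma 2.4(a) for $U_n$, together with (8) and (5), yields

$$\|x_{n+1}-p\|^2+\mu\bigl(\|x_{n+1}-y_n\|^2+\|y_n-u_n\|^2\bigr)\le\bigl(\|x_n-p\|+\eta_n\bigr)^2. \tag{9}$$

Thus $\|x_n-p\|+\sum_{m\ge n}\eta_m$ is nonincreasing. Hence $\lim\|x_n-p\|$ exists, and $\{x_n\}$ is bounded. Now (5), (9), and (7) give

$$u_n-x_n\to0,\qquad y_n-u_n\to0,\qquad y_n-U_ny_n\to0,\qquad Au_n-V_nAu_n\to0. \tag{10}$$

If $x_{n_j}\rightharpoonup x$, then $y_{n_j}\rightharpoonup x$ and $Au_{n_j}\rightharpoonup Ax$. By (10), Lemma 2.4(b) applies to both sequences, so $x\in\Omega$. If $x'$ is another weak cluster point, then $\|x_n-x'\|^2-\|x_n-x\|^2$ converges, and hence so does $\langle x_n,x-x'\rangle$. Its limit equals both $\langle x,x-x'\rangle$ and $\langle x',x-x'\rangle$, so $x=x'$. Therefore $x_n\rightharpoonup x^*$ for some $x^*\in\Omega$. Since $\|w_n-x_n\|\le\epsilon_n$, also $w_n\rightharpoonup x^*$.

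**Next, we show that $x^*\in\Phi$.** Put
$$z_n^0=w_n,\qquad z_n^i=T_n^iz_n^{i-1},\qquad h_n^i=(I-T^i)z_n^{i-1}\qquad(1\le i\le N).$$
The definition of $u_n$ reads
$$e_n=(I-S)w_n+\frac{1-\beta_n}{\beta_n}(w_n-z_n^N).$$
For $p\in K$, summing Lemma 2.5(b) over $i$ gives
$$2\langle w_n-z_n^N,w_n-p\rangle\ge\|w_n-p\|^2-\|z_n^N-p\|^2\ge\frac{c_n}2\sum_{i=1}^N\|h_n^i\|^2.$$
Hence, for every $p\in K$,

$$\langle(I-S)w_n,w_n-p\rangle+\frac{(1-\beta_n)c_n}{4\beta_n}\sum_{i=1}^N\|h_n^i\|^2\le\langle e_n,w_n-p\rangle\longrightarrow0. \tag{11}$$

The first term of (11) is bounded and $\beta_n\to0$. By (v), there is therefore a subsequence along which $h_n^i\to0$ for every $i$. As $x_n\in C$, Lemma 2.5(a) gives
$$\|z_n^{i-1}-x_n\|\le\epsilon_n+\sum_{j<i}\|h_n^j\|,$$
so $z_n^{i-1}\rightharpoonup x^*$ along this subsequence. Lemma 2.3 with $B=I-T^i$ now gives $(I-T^i)x^*=0$. Thus $x^*\in K$.

Finally, drop the nonnegative second term of (11). With $p=x^*$, Lemma 2.3 shows that $(I-S)w_n\to(I-S)x^*$ in norm. For arbitrary $p\in K$ we may then pass to the limit and obtain $\langle(I-S)x^*,x^*-p\rangle\le0$. Hence $x^*\in\Omega\cap\Phi=\Psi$. □

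*Remark 2.* Theorem 3.1 of [4] assumes (i)–(iii), $\liminf\alpha_n>0$, $\Psi\ne\emptyset$, and one of two coercivity or boundedness conditions, called B1 and B2 there. We do not need $\liminf\alpha_n>0$, B1, or B2, and we weaken $\Psi\ne\emptyset$ to $\Omega\neq\emptyset$ and $K\ne\emptyset$. Conditions (iv) and (v) are not printed in [4], but its proof relies on them at the following places.

- It begins by showing that $I-r_nf$ and $I-r_ng$ are nonexpansive, which uses $r_n\le2\min\{\kappa_1,\kappa_2\}$. To reach [4, (28)], it replaces $r_n(2\kappa_1-r_n)$ by a positive constant. Together these assumptions give (iv).
- Between [4, (35)] and [4, (36)], it treats $\tau_n^i$ as a constant $\tau^i$ and takes a subsequence along which every $\gamma_n^i$ has a limit in $(0,1)$. This implies (v), as the proof of the next corollary shows.

The following corollary therefore contains the theorem of [4] with its tacit assumptions written out.

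**Corollary 3.2.** *Theorem 3.1 remains true if (v) is replaced by the following condition: along some subsequence, $\gamma_n^i\to\gamma^i\in(0,1)$ and $\tau_n^i\to\tau^i<1$ for all $i$.*

*Proof.* Along that subsequence, $t_n^i\to\gamma^i(1-\tau^i)\in(0,1-k_i)$, so $c_n$ has a positive limit. Since $\beta_n\to0$, condition (v) holds. □

*Remark 3.* The first half of the proof uses standard ideas: quasi-Fejér monotonicity [7], Opial's argument [17], and the estimate for self-adaptive step sizes of the type in [12]. Pairing a scaled residual with $w_n-p$ is also familiar in hierarchical problems; see, for example, [6]. The simplification comes from three points. Estimate (5) separates the two problems. Inequality (4) gives both the descent and the limit passage for each equilibrium problem. Lemma 2.5 places the residuals of the original mappings $T^i$ directly in (11), for every $N$.

## 4 Examples

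We show that neither half of (iv), nor (v), can be omitted. In both examples,
$$H_1=H_2=\mathbb R,\quad C=Q=[-1,1],\quad A=I,\quad F=G=0,\quad\phi=\varphi=0,$$
$$N=1,\quad k_1=\tau_n^1=0,\quad\theta_n=0,\quad\alpha_n=\tfrac12.$$
Both resolvents are then the projection onto $[-1,1]$. In each case $\Psi=\{0\}$ and $u_n=w_n=x_n\in C$. Every printed hypothesis of [4, Theorem 3.1] holds, including B2, which asks that the set be bounded.

*Example 4.1.* Let $S=T^1=I$, $\gamma_n^1=\frac12$, and $\beta_n=2^{-n}$, so that (v) holds.

(a) Fix $r>2$. Take $f=0$, $g=I$, $\kappa_1=r$, $\kappa_2=1$, $r_n=r$, $\sigma_n=2/r$, and $x_0=x_1=1/r$. By induction, $d_n=rx_n$, $\delta_n=2/r$, and $x_{n+1}=-x_n$. The sequence diverges, and only the condition $r_n\le2\kappa_2$ fails.

(b) Take $f=I$, $g=0$, $\kappa_1=\kappa_2=1$, $r_n=2$, $\sigma_n=\frac14$, and $x_0=x_1=1$. Then $y_n=x_n$ and $x_{n+1}=-x_n$. The sequence diverges, and only the condition $\limsup r_n<2\kappa_1$ fails.

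*Example 4.2.* Fix $M>0$. Take $f=g=0$, $\kappa_1=\kappa_2=r_n=1$, $\sigma_n=\frac14$, $T^1\equiv0$, $S\equiv1$, and
$$\beta_n=\frac{2^{-n}}{M+1},\qquad\gamma_n^1=\frac{M\beta_n}{1-\beta_n}\in(0,1),\qquad x_0=x_1=\frac1{M+1}.$$
Then
$$\beta_nSx+(1-\beta_n)T_n^1x=x+\beta_n\bigl(1-(M+1)x\bigr),$$
so $x_n=1/(M+1)\notin\Psi$ for all $n$. Conditions (i)–(iv) hold, and $c_n/\beta_n\to M$. Since $M$ is arbitrary, no finite lower bound on $\limsup c_n/\beta_n$ can replace (v).

Examples 4.1(b) and 4.2 have $d_n=0$, but they do not depend on our convention for that case. Add a second coordinate in $[-1,1]$, starting at $1$, on which $S=T^1=g=I$ and $f=0$. Then $d_n\ne0$ for all $n$, and the first coordinate behaves as before.

## 5 Conclusion

When $\Omega$ and $K$ are nonempty and (i)–(v) hold, the weak convergence of Algorithm 1 to a common solution follows from the two inequalities (9) and (11). The proof needs no graph convergence, limit operators, fixed point theorems for compositions, or inertial recursion lemma. Conditions (iv) and (v) record what the original argument used without stating, and neither can be dropped. As in [4], condition (ii) is a hypothesis on the generated sequence and must be checked in each application.
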